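# Sharp tolerances for separate inexact projections in deterministic shrinking methods for bilevel split equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

He and Du proposed to solve the bilevel split equilibrium problem (BSEP) by projecting two anchors separately onto two decreasing sequences of convex sets. We ask how inexact these projections must be if a deterministic method, which sees the bifunctions only through their resolvents, is to converge for every solvable problem. Projection $i$ may exceed the distance to its set by a factor $\gamma_i$ and an additive term $\delta_i$. Outside two degenerate configurations of the constraints, we prove the following. A condition on pairs of feasible points is necessary for such a method to exist. It is also sufficient unless precisely one projection is required to be exact, and an example shows that this exception is real. When the constraint sets are the whole spaces, the attainable factors are exactly those with $\operatorname{arcosh}\gamma_1+\operatorname{arcosh}\gamma_2\ge\log\kappa$, where $\kappa$ is the relative condition number of the coupling operators. In that case no additive terms are needed if the anchors satisfy the coupling equation.

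**MSC:** 47J25; 47H09; 65K10; 90C60

**Keywords:** bilevel split equilibrium problem; shrinking projection method; inexact metric projection; Kantorovich constant; resisting oracle; strong convergence

## 1 Introduction and preliminaries

Throughout, $H_1,H_2,H_3$ are real Hilbert spaces. The metric projection onto a nonempty closed convex set $D$ is written $P_D$. It is nonexpansive, and $\langle u-P_Du,v-P_Du\rangle\le0$ for $v\in D$. We give $H_1\times H_2$ its Hilbert norm and write $\pi_1,\pi_2$ for the coordinate maps. The segment joining $z$ and $z'$ is $[z,z']$.

Call a bifunction $f:D\times D\to\mathbb R$ *admissible* if

- (A1) it vanishes on the diagonal;
- (A2) $f(x,y)+f(y,x)\le0$ for all $x,y$;
- (A3) it is upper semicontinuous along segments in its first variable;
- (A4) it is convex and lower semicontinuous in its second variable.

Its equilibrium set is $\mathrm{EP}(f)=\{x\in D:f(x,y)\ge0\ \forall y\in D\}$.

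Let $C\subset H_1$, $Q\subset H_2$, $K\subset H_3$ be closed convex sets carrying admissible bifunctions $f,g,h$. Let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators. Building on the split equilibrium problem of [2], He and Du [1] introduced the following problem.

**(BSEP)** Find a point of $\Omega=\{(p,q)\in\mathrm{EP}(f)\times\mathrm{EP}(g):Ap=Bq\in\mathrm{EP}(h)\}$.

Their algorithm fixes anchors $x_0,y_0$ (called $x_1,y_1$ in [1]). It computes auxiliary points $u_n,v_n,l_n,k_n$ from resolvents and then sets

$$
\begin{aligned}
C_{n+1}\times Q_{n+1}&=\{(x,y)\in C_n\times Q_n:\ \|l_n-x\|^2+\|k_n-y\|^2\\
&\qquad\le\|u_n-x\|^2+\|v_n-y\|^2\le\|x_n-x\|^2+\|y_n-y\|^2\},\\
x_{n+1}&=P_{C_{n+1}}x_0,\qquad y_{n+1}=P_{Q_{n+1}}y_0 .
\end{aligned}\tag{1.1}
$$

The set in braces need not be a Cartesian product (Example 4.1). Projecting the pair of anchors jointly onto it gives a shrinking projection method in the sense of Takahashi, Takeuchi and Kubota [3]. That repair gives up the distinctive feature of (1.1): each unknown has its own sets and its own anchor, and never moves farther from that anchor than its limit. We keep the separate sets and ask:

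> How much accuracy must the two projections give up for convergence on every solvable BSEP to be possible?

Except in two degenerate configurations, Theorem 2.1 gives a necessary condition, valid for all deterministic methods based on resolvents. It also constructs a method whenever this condition holds, provided that both projections or neither are required to be exact. Theorem 2.2 solves the nondegenerate unconstrained case in closed form. There the best common factor is the Kantorovich constant $(1+\kappa)/(2\sqrt\kappa)$.

Inexact shrinking projections were studied by Kimura [4], who bounds the limiting residual caused by nonsummable errors. Here the method chooses its own errors and must converge to an exact solution. Our lower bound uses the resisting oracle idea of Nemirovsky and Yudin [5]. That the Kantorovich constant bounds the loss from projecting in a wrong Euclidean metric is classical in least squares theory [6, 7]. Points that approximately minimize several objectives at once are studied, for other objectives, in [8]. We are not aware of an earlier determination of the tolerances found here.

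The results are stated in Section 2 and proved in Section 3. Section 4 contains two examples, the first of which uses the data of [1].

## 2 Separate shrinking methods and their sharp tolerances

We begin with the standard facts on resolvents.

**Lemma 2.1** ([9, 10]) *Let $f$ be admissible on a nonempty closed convex subset $D$ of a Hilbert space, and let $r>0$. For each $u$ there is exactly one point $v=T_r^fu\in D$ with*
$$f(v,y)+\tfrac1r\langle y-v,v-u\rangle\ge0\quad\text{for all }y\in D.$$
*The map $T_r^f$ is firmly nonexpansive, and its fixed point set is $\mathrm{EP}(f)$.*

Fix $C,Q,K,A,B$ and a pair of anchors $z_0=(x_0,y_0)\in H_1\times H_2$. The *feasible set*
$$Z=\{(x,y)\in C\times Q:Ax=By\in K\}$$
is closed and convex, and we assume it nonempty. For $z=(x,y)\in Z$ put
$$\phi(z)=\|x-x_0\|,\qquad\psi(z)=\|y-y_0\|,\qquad Lz=Ax.$$
We call $Z$ *degenerate* if $L$ is constant on $Z$ or if $Z$ lies on a line.

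A *tolerance* is a pair of functions $\alpha(t)=\gamma_1t+\delta_1$ and $\beta(t)=\gamma_2t+\delta_2$, where $\gamma_i\ge1$ and $\delta_i\ge0$. The identity function $\mathrm{id}$ corresponds to an exact projection.

**Definition 2.1** Consider a deterministic rule that knows $C,Q,K,A,B,z_0$ and accesses $f,g,h$ only through values of their resolvents. In step $n$ it makes finitely many calls, at points and parameters of its choice. It then outputs closed convex sets $C_n\subset H_1$, $Q_n\subset H_2$ and points $x_n\in C_n$, $y_n\in Q_n$. The rule is an *$(\alpha,\beta)$-method* if, for all admissible $f,g,h$ with $\Omega\ne\emptyset$,

- (M1) $C_{n+1}\subset C_n$ and $Q_{n+1}\subset Q_n$;
- (M2) $\|x_n-x_0\|\le\alpha(\operatorname{dist}(x_0,C_n))$ and $\|y_n-y_0\|\le\beta(\operatorname{dist}(y_0,Q_n))$;
- (M3) $(x_n,y_n)$ converges in norm to a point of $\Omega$.

The rule may couple the two unknowns in any way when choosing its outputs, and it may discard some solutions. Its limit $z^*$ lies in every $C_n\times Q_n$, so

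$$\|x_n-x_0\|\le\alpha(\phi(z^*)),\qquad\|y_n-y_0\|\le\beta(\psi(z^*))\qquad\text{for all }n.\tag{2.1}$$

The decisive property is the following *two-point condition*.

**(TP)** For all $z,z'\in Z$ there is $\bar z\in[z,z']$ with $\phi(\bar z)\le\alpha(\phi(z))$ and $\psi(\bar z)\le\beta(\psi(z'))$.

To describe our methods, write $T^f=T_1^f$, and similarly for $g$ and $h$. For $z=(x,y)\in Z$, let $\Gamma(z)$ be the set of all $(x',y')\in Z$ with
$$\|T^fx-x'\|\le\|x-x'\|,\quad\|T^gy-y'\|\le\|y-y'\|,\quad\|T^hAx-Ax'\|\le\|Ax-Ax'\|.$$
We use the scheme

$$
\begin{cases}
D_1=Z,\qquad C_n=\overline{\pi_1(D_n)},\qquad Q_n=\overline{\pi_2(D_n)},\\
\text{select }z_n=(x_n,y_n)\in D_n,\\
D_{n+1}=D_n\cap\Gamma(z_n).
\end{cases}\tag{2.2}
$$

**Theorem 2.1** *Let $(\alpha,\beta)$ be a tolerance.*

(a) *If $Z$ is degenerate, an $(\mathrm{id},\mathrm{id})$-method exists.*

(b) *If $Z$ is nondegenerate and an $(\alpha,\beta)$-method exists, then* (TP) *holds.*

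(c) *Suppose that* (TP) *holds, and that either both or neither of $\alpha,\beta$ equal $\mathrm{id}$. Then* (2.2) *is an $(\alpha,\beta)$-method with the selection*

$$z_n=P_{E_n}z_0,\qquad E_n=\Big\{z\in D_n:\phi(z)\le\alpha\big(\inf_{D_n}\phi\big),\ \psi(z)\le\beta\big(\inf_{D_n}\psi\big)\Big\}.\tag{2.3}$$

Taking $\alpha=\beta$ gives a formula for the least additive error.

**Corollary 2.1** *Let $Z$ be nondegenerate, $\gamma\ge1$, $\delta\ge0$ and $\alpha(t)=\gamma t+\delta$. An $(\alpha,\alpha)$-method exists if and only if*
$$\delta\ \ge\ \sup_{z,z'\in Z}\ \min_{\bar z\in[z,z']}\ \max\{\phi(\bar z)-\gamma\phi(z),\ \psi(\bar z)-\gamma\psi(z')\}.$$

Now let $C,Q,K$ be the whole spaces, so that $Z=\{(x,y):Ax=By\}$. This subspace is nondegenerate exactly when $\dim Z\ge2$ and $\operatorname{ran}A\cap\operatorname{ran}B\ne\{0\}$. If $A$ and $B$ are injective, set
$$\kappa=\Big(\sup_{(x,y)\in Z\setminus\{0\}}\frac{\|y\|}{\|x\|}\Big)\Big(\sup_{(x,y)\in Z\setminus\{0\}}\frac{\|x\|}{\|y\|}\Big)\in[1,\infty].$$
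Otherwise set $\kappa=\infty$. For invertible operators, $\kappa$ is the condition number of $B^{-1}A$.

**Theorem 2.2** *Let $C=H_1$, $Q=H_2$, $K=H_3$, let $Z$ be nondegenerate, and fix $\gamma_1,\gamma_2\ge1$. An $(\alpha,\beta)$-method exists for some $\delta_1,\delta_2\ge0$ if and only if*

$$\operatorname{arcosh}\gamma_1+\operatorname{arcosh}\gamma_2\ \ge\ \log\kappa.\tag{2.4}$$

*If* (2.4) *holds and $Ax_0=By_0$, one can take $\delta_1=\delta_2=0$.*

**Corollary 2.2** *In Theorem 2.2, suppose that $Ax_0=By_0$, $\kappa<\infty$ and $\delta_1=\delta_2=0$. The least common factor $\gamma_1=\gamma_2$ is $(1+\kappa)/(2\sqrt\kappa)$. If one projection is exact, the least factor for the other is $(\kappa+\kappa^{-1})/2$.*

The next case is the search for a common solution of three equilibrium problems, as in [1, Corollary 2.4].

**Corollary 2.3** *Let $H_1=H_2=H_3$ and $A=B=I$. Suppose that $C=Q=K$ does not lie on a line and contains $x_0$ and $y_0$. Whatever $\gamma_1,\gamma_2$ are, an $(\alpha,\beta)$-method exists if and only if $\delta_1+\delta_2\ge\|x_0-y_0\|$.*

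**Remark 2.1** The proof of Theorem 2.1(b) uses only bifunctions $F(x')-F(x)$ with $F$ convex and Lipschitz. The lower bounds therefore hold already for the bilevel convex optimization problem of [1]. They also hold if (M3) is weakened to weak convergence.

**Remark 2.2** The selection (2.3) requires convex minimization over $D_n$. We make no claim about the cost of these subproblems.

Three lemmas will be used in the proofs.

**Lemma 2.2** ([11]) *If closed convex subsets $D_n$ of a Hilbert space decrease to a nonempty set $D$, then $P_{D_n}u\to P_Du$ in norm for every $u$.*

**Lemma 2.3** *Let $W$ be self-adjoint with $cI\le W\le ce^{2\rho}I$, where $c>0$ and $\rho\ge0$. If $\langle Wu,v\rangle\ge\langle Wu,u\rangle$, then $\|u\|\le(\cosh\rho)\|v\|$.*

*Proof* Since $(ce^{2\rho}I-W)(W-cI)\ge0$, we have
$$2ce^\rho\|Wu\|\|u\|\le\|Wu\|^2+c^2e^{2\rho}\|u\|^2\le c(1+e^{2\rho})\langle Wu,u\rangle.$$
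This is the Kantorovich inequality (see [7]). Now use $\langle Wu,u\rangle\le\|Wu\|\|v\|$. ∎

**Lemma 2.4** *Each $\Gamma(z)$ is closed and convex and contains $\Omega$, and $z\in\Gamma(z)$ if and only if $z\in\Omega$. If a sequence generated by* (2.2) *converges in norm, its limit lies in $\Omega$.*

*Proof* The inequalities defining $\Gamma(z)$ are affine in $(x',y')$ after squaring. By Lemma 2.1 they hold on $\Omega$, and they hold at $z$ exactly when $z\in\Omega$. Since $z_{n+1}\in\Gamma(z_n)$, we have $\|x_n-T^fx_n\|\le2\|x_n-x_{n+1}\|$. The same estimate holds for $T^g$ at $y_n$ and for $T^h$ at $Ax_n$. The last assertion follows by continuity. ∎

## 3 Proofs of Theorems 2.1 and 2.2

### Proof of Theorem 2.1(a)

Let $\Omega\ne\emptyset$. Suppose first that $L\equiv w$ on $Z$. Then $Z=(C\cap A^{-1}\{w\})\times(Q\cap B^{-1}\{w\})$ and $T^hw=w$. Hence every $D_n$ in (2.2) is a product. The selection $z_n=P_{D_n}z_0$ has components $P_{C_n}x_0$ and $P_{Q_n}y_0$, and it converges to a solution by Lemmas 2.2 and 2.4.

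Suppose next that $Z$ lies on a line, and let $\{c_n\}$ be dense in $Z$. Start from $D_1=Z$. Put $D_{n+1}=\{c_n\}$ if $c_n\in D_n\cap\Omega$, which three resolvent calls decide. Otherwise put $D_{n+1}=D_n\cap\Gamma(c_n)$.

If the first alternative never occurs, then $\bigcap_nD_n$ is a convex set containing $\Omega$ and no $c_n$, so it is a single point. In either case the closed intervals $D_n$ shrink to one solution. The exact projections of the anchors onto $\pi_1(D_n)$ and $\pi_2(D_n)$ converge to its components. ∎

### Proof of Theorem 2.1(b)

For a convex continuous function $F$ on $H_1$, the bifunction $f_F(x,x')=F(x')-F(x)$ is admissible on $C$. Its equilibrium set is $\operatorname{argmin}_CF$, and its resolvent is
$$J_r^Fu=\operatorname*{argmin}_{x\in C}\Big\{F(x)+\frac1{2r}\|x-u\|^2\Big\}.$$
The next lemma lets us choose $F$ while a method is running.

**Lemma 3.1** *Let $U_1\subset C$ be nonempty, compact and convex. Consider moves of two kinds, each replacing the current set $U_k$ by a nonempty compact convex subset $U_{k+1}$ of our choice.*

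- (R1) *A resolvent call $(u,r)$ is made and a point $v$ is announced. We choose $U_{k+1}$ with $v\notin U_{k+1}$, and then the call is answered.*
- (R2) *Between calls, we choose $U_{k+1}$ freely.*

*The announcements and answers can be made so that, after any finite or infinite sequence of moves, some convex $1$-Lipschitz function $F$ produces all the answers given and satisfies $\mathrm{EP}(f_F)=\bigcap_kU_k$.*

*Proof* We maintain a convex $1$-Lipschitz function $F_k$ whose set of minimizers is $U_k$, with minimum value $\mu_k$. All earlier answers will be correct for $F_k$ and lie outside $U_k$. Start with $F_1=\operatorname{dist}(\cdot,U_1)$. In a move (R1), announce $v=J_r^{F_k}u$.

Once $U_{k+1}$ is chosen, put
$$F_{k+1}=\max\{F_k,\ \mu_k+\varepsilon_k+\varepsilon_k\operatorname{dist}(\cdot,U_{k+1})\},$$
where $0<\varepsilon_k\le2^{1-k}\varepsilon_{k-1}$ and $\varepsilon_0=1$. The set of minimizers of $F_{k+1}$ is $U_{k+1}$, and $\mu_{k+1}=\mu_k+\varepsilon_k$.

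At the finitely many earlier answers we have $F_k>\mu_k$, so $F_{k+1}=F_k$ there if $\varepsilon_k$ is small. Raising a function without changing its value at a proximal point preserves that proximal point. Hence the earlier answers remain correct.

In a move (R1), answer with $v'=J_r^{F_{k+1}}u$. Strong convexity of the proximal objective and $F_k\le F_{k+1}$ give
$$\frac1{2r}\|v'-v\|^2\le F_{k+1}(v)-F_k(v)\le\varepsilon_k\big(1+\operatorname{dist}(v,U_{k+1})\big).$$
Since $v\notin U_{k+1}$, also $v'\notin U_{k+1}$ if $\varepsilon_k$ is small.

After finitely many moves, let $F$ be the last $F_k$. After infinitely many, let $F=\sup_kF_k$. It equals $\mu=\sup_k\mu_k<\infty$ on the nonempty set $\bigcap_kU_k$, so it is finite, convex and $1$-Lipschitz. Its value at each answer is the value at the time of that answer, so all answers are correct for $F$.

Finally, $F\ge\mu_{k+1}+\varepsilon_k\operatorname{dist}(\cdot,U_{k+1})$ for all $k$. Thus $\min F=\mu$, and every minimizer $x$ satisfies
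$$\operatorname{dist}(x,U_{k+1})\le\varepsilon_k^{-1}\sum_{j>k}\varepsilon_j\le2^{1-k}.$$
Since the sets decrease, $x\in\bigcap_kU_k$. ∎

Assume now that $Z$ is nondegenerate and that an $(\alpha,\beta)$-method exists. The pairs $(z,z')$ for which (TP) holds form a closed set. The pairs with $Lz\ne Lz'$ are dense in $Z\times Z$, because $L$ is affine and nonconstant. So fix $z,z'\in Z$ with $Lz\ne Lz'$, and put $d=z'-z$.

*Step 1. Thickening the segment.* We choose $z''\in Z$ and a vector $c$ with $z''+c\in Z$.

If $L(Z)$ does not lie on a line, choose them so that $Lc$ and $Ld$ are linearly independent.

If $L(Z)$ lies on a line, then $L$ is not injective on $Z$, since $Z$ contains a triangle. When $(x,y),(x',y')\in Z$ have the same value of $L$, the points $(x',y)$ and $(x,y')$ also lie in $Z$. We can therefore choose $c\ne0$ with $Lc=0$ and with one component zero. The statement to be proved is symmetric in the two unknowns, so we may assume $c=(c_1,0)$.

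For $0<\eta<1$ and $(s,t)\in[0,1]^2$, define
$$\zeta(s,t)=(X(s,t),Y(s,t))=(1-\eta)(z+sd)+\eta(z''+tc)\in Z.$$
In both cases $X$ is injective, and $L\zeta(s,t)$ determines $Y(s,t)$.

Let $h=0$. Let $g(y,y')=F^*(y')-F^*(y)$, where $F^*$ is the distance to $Y([0,1]^2)$. Then $\mathrm{EP}(h)=K$ and $\mathrm{EP}(g)=Y([0,1]^2)$. Consequently, for $\Sigma\subset[0,1]^2$,

$$\mathrm{EP}(f)=X(\Sigma)\quad\Longrightarrow\quad\Omega=\zeta(\Sigma).\tag{3.1}$$

*Step 2. Running the method.* Answer the calls for $g$ and $h$ truthfully, and those for $f$ by Lemma 3.1. Use current sets $X([0,1]\times I)$, where $I$ is a compact interval of positive length, initially $[0,1]$. Since $X$ is injective, an announced point can always be excluded by shrinking $I$.

At every finite stage the answers are those of a solvable problem, so the next action of the method is defined. The whole play is its run on a solvable problem with $\Omega=\zeta([0,1]\times I_\infty)$, where $I_\infty$ is the intersection of the intervals. Hence $(x_n,y_n)\to\zeta(s,t)$ for some $s\in[0,1]$ and $t\in I_\infty$.

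*Step 3. Bounding the outputs.* Suppose that $X(\sigma)$ belongs to the current set when $(x_n,y_n)$ is output. At that moment we could have passed to $\{X(\sigma)\}$ by (R2). By Lemma 3.1 and (3.1), there is then a problem with $\Omega=\{\zeta(\sigma)\}$ on which the method has the same first $n$ outputs. Applying (2.1) to that problem gives

$$\|x_n-x_0\|\le\alpha(\phi(\zeta(\sigma))),\qquad\|y_n-y_0\|\le\beta(\psi(\zeta(\sigma))).\tag{3.2}$$

The points $X(0,t)$ and $X(1,t)$ belong to every current set. Use (3.2) with these two points and let $n\to\infty$:
$$\phi(\zeta(s,t))\le\alpha(\phi(\zeta(0,t))),\qquad\psi(\zeta(s,t))\le\beta(\psi(\zeta(1,t))).$$
Finally let $\eta\to0$ along a sequence on which $s\to\bar s$. The point $\bar z=z+\bar sd$ satisfies (TP) for the pair $z,z'$. ∎

### Proof of Theorem 2.1(c)

Let $\Omega\ne\emptyset$. By Lemma 2.4, $\Omega\subset D_n$ for all $n$. Put
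$$a_n=\inf_{D_n}\phi=\operatorname{dist}(x_0,C_n),\qquad b_n=\inf_{D_n}\psi=\operatorname{dist}(y_0,Q_n).$$

Take sequences in $D_n$ along which $\phi\to a_n$ and $\psi\to b_n$, respectively, and apply (TP) to their corresponding terms. The resulting points of $D_n$ form a bounded sequence, whose weak cluster points lie in $E_n$. So $E_n$ is nonempty, closed and convex. The selection is well defined, and (M1) and (M2) hold.

The sequences $a_n$ and $b_n$ increase to finite limits $a$ and $b$. Put
$$R_1=\alpha(a),\quad R_2=\beta(b),\quad D=\bigcap_nD_n,\quad E=\{z\in D:\phi(z)\le R_1,\ \psi(z)\le R_2\}.$$
The sequence $\{z_n\}$ is bounded and its weak cluster points lie in $E$. In particular $e=P_Ez_0$ exists. We claim that

$$\limsup_{n\to\infty}\|z_n-z_0\|\le\|e-z_0\|.\tag{3.3}$$

Granting this, $e$ is the only weak cluster point and $\|z_n-z_0\|\to\|e-z_0\|$. Hence $z_n\to e$ in norm, and $e\in\Omega$ by Lemma 2.4.

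If $\phi(e)=R_1$ and $\psi(e)=R_2$, then (3.3) follows from $\|z_n-z_0\|^2\le R_1^2+R_2^2$. If $\phi(e)<R_1$ and $\psi(e)<R_2$, it holds because $e\in E_n$ for large $n$. By symmetry, it remains to treat the case
$$\phi(e)=R_1,\qquad\psi(e)<R_2.$$
Here $b\le\psi(e)<\beta(b)$, so $\beta\ne\mathrm{id}$. By hypothesis, $\alpha\ne\mathrm{id}$ as well. If $R_1=0$, then again $e\in E_n$ for large $n$. Otherwise $R_1>a$. Choose $u_n\in D_n$ with $\phi(u_n)\to a$.

*Case 1. The sequence $\{u_n\}$ has a bounded subsequence.* It then has a weak cluster point $u\in D$ with $\phi(u)\le a<R_1$. For small $s>0$, the point $e_s=(1-s)e+su$ satisfies $\phi(e_s)<R_1$ and $\psi(e_s)<R_2$. So $e_s\in E_n$ for large $n$, and $\limsup_n\|z_n-z_0\|\le\|e_s-z_0\|$. Letting $s\to0$ proves (3.3).

*Case 2. $\psi(u_n)\to\infty$.* Fix $z\in Z$, and for large $j$ put
$$z^j=z+\psi(u_j)^{-1/2}(u_j-z)\in Z.$$
Then $\pi_1z^j\to\pi_1z$ and $\psi(z^j)\to\infty$. By (TP), there are points $\bar z^j=e+t_j(z^j-e)$ with $t_j\in[0,1]$ and
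$$\phi(\bar z^j)\le\alpha(\phi(z^j)),\qquad\psi(\bar z^j)\le\beta(\psi(e)).$$
The second inequality forces $t_j\to0$, and the first then yields $\phi(e)\le\alpha(\phi(z))$. Taking the infimum over $z\in D_n$ gives $\phi(e)\le\alpha(a_n)$ for every $n$. Hence $e\in E_n$ for large $n$, which proves (3.3). ∎

### Proof of Theorem 2.2

Write $\rho_i=\operatorname{arcosh}\gamma_i$.

*Necessity.* By Theorem 2.1(b), (TP) holds. Apply it to $\lambda z$ and $\lambda z'$, divide by $\lambda$, and let $\lambda\to\infty$. We find that for all $z=(x,y)$ and $z'=(x',y')$ in $Z$, some $(\bar x,\bar y)\in[z,z']$ satisfies

$$\|\bar x\|\le\gamma_1\|x\|,\qquad\|\bar y\|\le\gamma_2\|y'\|.\tag{3.4}$$

Choose $z'$ with $Ax'\ne0$. If $By=0$, take $z=(0,y)$. Then (3.4) forces $(\bar x,\bar y)=z$, so $\|y\|\le\gamma_2\|y'\|$. Thus $\ker B$ is bounded, hence trivial. Likewise $A$ is injective.

On any two-dimensional subspace of $Z$, choose coordinates in which
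$$\|x\|^2=\xi_1^2+\xi_2^2,\qquad\|y\|^2=c\,(k^2\xi_1^2+\xi_2^2),\qquad c>0,\ k\ge1.$$
The supremum of $k$ over all such subspaces is $\kappa$. Suppose that $\rho_1+\rho_2<\log k$. Choose $\theta\in(0,1)$ with $\rho_1<\theta\log k$ and $\rho_2<(1-\theta)\log k$.

On the line $t\mapsto(k^{-\theta}(1+t),\,1-t)$ we have
$$\|x\|^2=q_{k^{-\theta}}(t),\qquad\|y\|^2=c\,q_{k^{1-\theta}}(t),\qquad\text{where }q_\lambda(t)=\lambda^2(1+t)^2+(1-t)^2.$$
The function $q_\lambda$ is minimal at $t_\lambda=(1-\lambda^2)/(1+\lambda^2)$, and
$$q_\lambda(0)=\cosh^2(\log\lambda)\,q_\lambda(t_\lambda).$$
Let $z$ correspond to $t_{k^{-\theta}}>0$, and $z'$ to $t_{k^{1-\theta}}<0$. Every point of the line with $t\le0$ has
$$\|\bar x\|\ge\cosh(\theta\log k)\|x\|>\gamma_1\|x\|.$$
Every point with $t\ge0$ has
$$\|\bar y\|\ge\cosh((1-\theta)\log k)\|y'\|>\gamma_2\|y'\|.$$
This contradicts (3.4), so (2.4) holds.

*Sufficiency.* By (2.4), $\kappa<\infty$. Hence $Z$ is the graph of a bounded operator $S$ on the closed subspace $\pi_1(Z)$. The operator $G=(S^*S)^{1/2}$ satisfies $mI\le G\le\kappa mI$ for some $m>0$, and $\|y\|=\|Gx\|$ on $Z$.

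Choose $\theta\in[0,1]$ with $\theta\log\kappa\le\rho_1$ and $(1-\theta)\log\kappa\le\rho_2$. Fix $(\hat x,\hat y)\in Z$, taking it to be $z_0$ if $Ax_0=By_0$. In (2.2), select the point of $D_n$ nearest to $(\hat x,\hat y)$ in the equivalent Hilbert norm $(x,y)\mapsto\|G^\theta x\|$ on $Z$. Lemmas 2.2 and 2.4 give (M3).

For $(x,y)\in D_n$, put $u=x_n-\hat x$ and $v=x-\hat x$. The projection inequality reads
$$\langle G^{2\theta}u,v\rangle\ge\langle G^{2\theta}u,u\rangle.$$
Apply Lemma 2.3 to $W=G^{2\theta}$ and the vectors $u,v$. Then apply it to $W=G^{2\theta-2}$ and the vectors $Gu,Gv$. This gives
$$\|x_n-\hat x\|\le\gamma_1\|x-\hat x\|,\qquad\|y_n-\hat y\|\le\gamma_2\|y-\hat y\|.$$
By the triangle inequality, (M2) holds with $\delta_1=(1+\gamma_1)\|\hat x-x_0\|$ and $\delta_2=(1+\gamma_2)\|\hat y-y_0\|$. ∎

### Proofs of the corollaries

Corollary 2.1 restates (TP). Corollary 2.2 evaluates $\cosh(\frac12\log\kappa)$ and $\cosh(\log\kappa)$.

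For Corollary 2.3, apply (TP) to $(x_0,x_0)$ and $(y_0,y_0)$. This yields a point within $\delta_1$ of $x_0$ and within $\delta_2$ of $y_0$, so $\delta_1+\delta_2\ge\|x_0-y_0\|$.

Conversely, this inequality provides such a point $u$. In (2.2) we have $C_n=Q_n$, and we select $x_n=y_n=P_{C_n}u$. Then
$$\|x_n-x_0\|\le\|P_{C_n}u-P_{C_n}x_0\|+\operatorname{dist}(x_0,C_n)\le\delta_1+\operatorname{dist}(x_0,C_n),$$
and likewise for $y_n$. Lemmas 2.2 and 2.4 give convergence. ∎

## 4 Examples

**Example 4.1** Take the operators and sets of [1, Example 4.1]:
$$A(s,t)=(s,t,s+t,s-t),\qquad B(s,t,u)=(s,t,u,s-t),$$
$$C=[-1,2]\times[3,4],\quad Q=[-1,1]\times[3,4]\times[3,5],\quad K=[0,1]\times[3,6]\times[3,5]\times[-5,-3].$$

We first check that (1.1) need not define a product. Use the bifunctions and parameters of that example, with starting points $(0,3)$ and $(1,3,3)$. The first step gives
$$u_1=(0,3),\quad v_1=(\tfrac13,3,3),\quad l_1=(\tfrac1{108},3),\quad k_1=(\tfrac{25}{108},\tfrac{55}{18},3).$$
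At points $((s,3),(t,3,3))$, the inequalities in (1.1) read $11t-s\le\frac{317}{108}$ and $t\le\frac23$. They hold for $(s,t)=(0,0)$ and $(2,\frac13)$, but fail for $(0,\frac13)$.

Now allow arbitrary admissible bifunctions. The set $Z$ consists of the points $((s,t),(s,t,s+t))$ with $(s,t)$ in the triangle with vertices $(0,3)$, $(0,4)$ and $(1,4)$. It is nondegenerate.

Take $x_0=(0,3)$ and $y_0=(0,4,4)$. For the first two vertices, (TP) requires some $\lambda\in[0,1]$ with $\lambda\le\delta_1$ and $\sqrt2(1-\lambda)\le\delta_2$. Hence every $(\alpha,\beta)$-method has
$$\delta_1+\delta_2/\sqrt2\ge1,$$
however large $\gamma_1$ and $\gamma_2$ are. In particular, [1, Theorem 2.1] cannot hold under any reading of (1.1) that projects the anchors separately onto decreasing closed convex sets computed from resolvent values.

Finally, replace $C,Q,K$ by the whole spaces. On $Z\setminus\{0\}$ the quotient $\|y\|^2/\|x\|^2$ ranges over $[1,3]$, so $\kappa=\sqrt3$. For anchors in $Z$, the least common factor is
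$$\frac{1+\sqrt3}{2\sqrt[4]3}\approx1.038.$$

**Example 4.2** The extra hypothesis in Theorem 2.1(c) cannot be dropped. Let $C=[0,1]^3\subset\mathbb R^3$ and $Q=K=[0,1]\subset\mathbb R$. Put $A(s_1,s_2,s_3)=s_1$, $B=I$ and $z_0=0$.

For $\alpha(t)=t+\sqrt3$ and any $\beta$, (TP) holds with $\bar z=z'$. So an $(\alpha,\beta)$-method exists for every $\beta\ne\mathrm{id}$. We show that no $(\alpha,\mathrm{id})$-method exists, for this or any other $\alpha$.

Let $g=h=0$, so that $\Omega=\{(x,Ax):x\in\mathrm{EP}(f)\}$. Put $c_k=1-1/k$, let $\sigma_k\in\{0,1\}$ be the parity of $k$, and set
$$\Sigma_k=\operatorname{conv}\{(c_k,\sigma_k),\ (c_{k+1},\sigma_{k+1}),\ (1,0),\ (1,1)\}.$$
These sets decrease. The point $(c_k,\sigma_k)$ is the only point of $\Sigma_k$ whose first coordinate is at most $c_k$.

Run a supposed method against Lemma 3.1 in phases. In phase $k$ the current set is $\Sigma_k\times I$, and we exclude announced points by shrinking the interval $I$, keeping its length positive. The argument for (3.2) shows that every output in this phase has $|y_n|\le c_k$.

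If phase $k$ lasted forever, the iterates would converge to some $(p,Ap)$ with $p\in\Sigma_k\times[0,1]$ and $Ap\le c_k$. The second coordinate of $p$ would then be $\sigma_k$. So the phase eventually produces an output $x_n$ whose second coordinate is within $\frac13$ of $\sigma_k$. At that moment we begin phase $k+1$ by (R2).

By Lemma 3.1, the whole play is the run of the method on a single solvable problem. Its iterates $x_n$ do not converge, contrary to (M3).

## 5 Conclusion

For deterministic methods based on resolvents and a nondegenerate feasible set, the two-point condition determines the attainable tolerances, provided that both projections or neither are required to be exact. In the nondegenerate unconstrained case, the attainable factors are given by (2.4), including the cases where one factor equals $1$. For general constraint sets with precisely one exact projection, the two-point condition remains necessary in the nondegenerate case but is not sufficient. We have not found a criterion for that situation.
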